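# The Limits of Interaction for Online Imitation Learning with Linear Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online imitation learning (OIL), in which a learner may ask an expert for the correct action at every state it visits. The classical argument for OIL is that, when mistakes are recoverable, it reduces the suboptimality of behavior cloning from quadratic to linear in the horizon $H$. This is known to hold for tabular experts. For an expert that uses a $d$-dimensional linear classifier at each step, the minimax suboptimality after $N$ episodes was only known to lie between $dH/N$ and $dH^2/N$. We show that it is $dH^2/N$ up to logarithmic factors, even if a mistake costs only one unit of reward. Specifically, we determine the rate jointly in the dimension, horizon, recovery cost and margin. Our rate is tight up to constants when the learner acts before seeing the expert's action, and up to a factor $\log^6 H$ when it may see that action first. We also prove that a class of finite VC dimension admits a rate linear in $H$ if and only if it is online learnable.

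## 1 Introduction

Imitating an expert is a standard way to train policies for driving (Pomerleau, 1988), games (Ross et al., 2011) and language generation (Agarwal et al., 2024). Behavior cloning (BC) fits a policy to demonstrations, and its errors can compound over the horizon. Online imitation learning (OIL) addresses this by requesting labels at the states that the learner itself reaches.

The benefit of OIL is well understood for small policy classes. Suppose that one wrong action costs at most $\mu$ if the expert takes over afterwards. With $S$ states, Rajaraman et al. (2021) show that the interactive minimax rate is $\widetilde\Theta(\mu SH/N)$, whereas every offline learner suffers $\Omega(SH^2/N)$. This separation concerns experts with separate parameters at each step. When parameters are shared across steps, BC is already linear in $H$ (Foster et al., 2024).

However, the interactive guarantee comes from a reduction to online learning, as in DAGGER (Ross et al., 2011), and linear classifiers have no finite mistake bound. For linear experts, Rajaraman et al. (2021) prove that BC attains $\widetilde O(dH^2/N)$. The interactive lower bound inherited from the tabular case is only of order $\mu dH/N$. To our knowledge, it has remained open whether interaction improves the horizon dependence in this basic case of function approximation.

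There is reason to expect that it does, since an MDP is weaker than an online adversary. Lavington et al. (2022) make this precise for realizable experts. They show that fitting all past losses exactly makes the learner's state distribution agree with the expert's for one more time step per round, whatever the parameterization. Progress is thus measured by a *frontier* that advances through the episode. We use this idea in the opposite direction. We construct environments in which good performance requires an advanced frontier, and then bound how fast any learner can move it.

### 1.1 Contributions

Below, the expert has margin $2^{-b}$, and $b=\infty$ means that no margin is assumed. All rates are capped at $H$.

**Acting before asking:** In Section 3, the learner receives each label after it acts. We prove that the minimax rate is $\Theta(\mu dH\min\{H,b\}/N)$ (Theorem 3.1). Without a margin, forward training (Ross and Bagnell, 2010) is therefore optimal, although it uses only one label from each episode.

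**Asking before acting:** In Section 4, the learner sees each training label before it acts. This protocol includes demonstrations, noisy demonstrations and arbitrary mixtures of the learner with the expert. We prove that the rate is $\widetilde\Theta(dH\min\{H,\mu b\}/N)$ (Theorem 4.1). Without a margin, BC is optimal up to logarithms among all such learners, even for $\mu=1$. This raises the known lower bound by a factor of nearly $H$.

**General classes:** Both lower bounds extend to every class of infinite Littlestone dimension (Corollary 4.2). Online learnability is thus necessary for a rate linear in $H$.

## 2 Problem Formulation

We consider an episodic MDP with horizon $H\ge2$, a countable state space, actions $\{-1,+1\}$ and rewards in $[0,1]$. The transitions and rewards are unknown. The learner knows a feature map $\phi$ and a class $\mathcal F$ of binary classifiers. At step $h$, the expert plays $\pi^e_h(s)=f_h(\phi(s))$ for an unknown $f_h\in\mathcal F$.

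We write $V(\pi)$ for the expected return of $\pi$, and $V_h^e,Q_h^e$ for the expert's value functions. An instance is *$\mu$-recoverable* if $V^e_h(s)-Q^e_h(s,a)\le\mu$ for every action $a$ and every state $s$ reachable at step $h$. We assume $1\le\mu\le H$.

The expert is *linear with margin $2^{-b}$* if $\pi^e_h(s)=\operatorname{sign}\langle w_h,\phi(s)\rangle$, where $w_h$ and $\phi(s)$ lie in the unit ball of $\mathbb R^d$, and $|\langle w_h,\phi(s)\rangle|\ge2^{-b}$ at every state reachable at step $h$. We assume $d\ge2$ and $\log_2(8d)\le b\le\infty$.

The learner plays $N\ge1$ training episodes, one after another, under one of two protocols.

- **Act-first:** at each step it sees $s_h$, chooses $a_h$, and then sees $\pi_h^e(s_h)$.
- **Ask-first:** at each step it sees $s_h$ and $\pi_h^e(s_h)$, and then chooses $a_h$.

It then outputs a policy $\hat\pi$, which runs without the expert. This policy may be randomized, history-dependent and outside the class. We denote by $R_{\rm act}$ and $R_{\rm ask}$ the minimax values of $\mathbb E[V(\pi^e)-V(\hat\pi)]$ over $\mu$-recoverable instances. Throughout, $c>0$ is a universal constant whose value may change.

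### 2.1 Reduction to Classification

The upper bounds follow from known reductions. We include their short proofs in Appendix B.

**Proposition 2.1 (Known algorithms).** *Suppose that $\mathcal F$ has VC dimension at most $d$.*

1. *BC attains suboptimality $dH^2/N$ in the ask-first protocol.*
2. *Forward training attains $\mu dH^2/N$ in either protocol.*
3. *Given an online predictor with mistake bound $\ell$, DAGGER attains $\mu\ell H/N$ in either protocol. For linear experts with margin $2^{-b}$, one can take $\ell=2db$.*

For the lower bounds, we use sequences of one-dimensional classification problems.

**Definition 2.2 (Drill).** A *drill* with parameters $(T,m,q)$ consists of $T$ consecutive blocks of $m$ steps. Each step has a hidden threshold $\theta\in\{0,\dots,q-1\}$, drawn once from a prior. In each episode, a step is either idle or shows a point $x\in\{0,\dots,q-1\}\setminus\{\theta\}$, whose label is $\operatorname{sign}(x-\theta)$. The law of what is shown depends only on the thresholds and on the earlier points and actions of that episode.

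A block is *lost* if one of its points is answered wrongly, and *won* otherwise. A drill is *$n$-hard* for a protocol if the following holds for every learner and every $n'\le n$: after $n'$ training episodes in that protocol, a further test episode, played act-first, loses at least $T/2000$ blocks in expectation.

**Lemma 2.3 (Embedding).** *Suppose that a drill with $m\le\mu$ and $Tm\le H/2$ is $n$-hard for a protocol. The minimax suboptimality in that protocol is at least*
$$c\min\{H,\ r(n+1)H/N\}$$
*in each of two cases: (i) linear experts with $q\le2^{b/2}$, where $r=d-1$; (ii) any class of infinite Littlestone dimension, where $r=1$.*

## 3 Acting Before Asking

We begin with the protocol in which the learner must act on its own predictions. The following theorem is proved in Appendix C.

**Theorem 3.1 (Act-first - Linear experts).** *For linear experts with margin $2^{-b}$,*
$$c\min\Big\{H,\ \frac{\mu dH}{N}\min\{H,b\}\Big\}\ \le\ R_{\rm act}\ \le\ 2\min\Big\{H,\ \frac{\mu dH}{N}\min\{H,b\}\Big\}.$$

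Thus DAGGER is optimal when $b\le H$, and forward training is optimal when $b\ge H$. In the second regime, for $N\ge\mu dH$, labels on the learner's own trajectories are worse than demonstrations by a factor of order $\mu$. For $\mu=H$ the rate is cubic in the horizon.

**Limiting the frontier:** In our drill, a point of *level* $k$ asks for the $k$-th binary digit of a threshold. The frontier at a step is the highest level shown there so far. Above it, the learner can only guess. The level increases with the number of blocks won in the current episode, so the learner sees high levels only after it has mastered lower ones earlier in the episode. With $b=\infty$, advancing by one block of about $\mu$ steps takes about $\mu^2$ episodes. Crossing the horizon therefore takes about $\mu H$ episodes.

## 4 Asking Before Acting

The preceding drill is easy in the ask-first protocol, because following the expert wins every block and reveals the highest levels. The environment has no memory between episodes. It must therefore use a signal that every good final policy produces, but that a learner holding the expert's labels cannot produce early in training. Appendix D constructs such a signal and proves our main result.

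**Theorem 4.1 (Ask-first - Linear experts).** *For linear experts with margin $2^{-b}$,*
$$c\min\Big\{H,\ \frac{dH}{N}\cdot\frac{\min\{H,\mu b\}}{\log_2^6H}\Big\}\ \le\ R_{\rm ask}\ \le\ 2\min\Big\{H,\ \frac{dH}{N}\min\{H,\mu b\}\Big\}.$$

Up to logarithms, the better of BC and DAGGER is minimax optimal for every choice of the parameters. Interaction helps only when $\mu b<H$.

**Rewarding discrimination:** The signal is a *difference in accuracy between two levels*. We make all levels above the frontier look identical, even when the label is visible. No learner can then be more accurate on one of them than on another.

The environment keeps a counter $Z$, and shows level $Z+2^j$ with probability about $2^{-j}$. If accuracy at offset $2^j$ significantly exceeds accuracy at offset $2^{j+1}$, it raises the counter by about $2^j$. This has two consequences.

1. Offset $2^j$ takes about $2^j$ episodes to be seen at a typical step. Up to logarithms, the highest reachable counter therefore grows by at most one per episode when $\mu=1$.
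2. A good final policy is accurate at small offsets and must guess at the largest one. Its accuracy drops between neighboring offsets, which drives the counter up to $\widetilde\Omega(H)$ within one episode.

Together, these require $\widetilde\Omega(H)$ training episodes. Since both drills use only thresholds, they also give a characterization.

**Corollary 4.2 (General classes).** *Let $\mathcal F$ have VC dimension $d<\infty$. If its Littlestone dimension $\ell$ is finite, then $R_{\rm ask}\le R_{\rm act}\le\mu\ell H/N$. Otherwise,*
$$c\min\Big\{H,\frac{\mu H^2}{N}\Big\}\le R_{\rm act}\le\frac{\mu dH^2}{N},\qquad c\min\Big\{H,\frac{H^2}{N\log_2^6H}\Big\}\le R_{\rm ask}\le\frac{dH^2}{N}.$$

For $\mu=1$ and a small fixed $\epsilon$, the number of episodes needed to reach suboptimality $\epsilon H$ is therefore either bounded in $H$ or $\widetilde\Theta(H)$. No VC class has an intermediate exponent.

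## 5 Other Related Work

Rajaraman et al. (2020) prove a quadratic lower bound for interactive learners, using mistakes from which recovery is impossible. Foster et al. (2024) prove an interactive lower bound that is linear in $H$. They note that their lower bounds hold in both protocols, whereas the two minimax rates differ in our setting. Li and Zhang (2025) show that interaction helps for finite classes when labels are charged per state. Swamy et al. (2022) obtain $H^{3/2}$ rates with function approximation, given access to the dynamics and further assumptions.

Other benefits of interaction arise for noisy experts (Sekhari et al., 2023; Sriraman et al., 2026), misspecified policies (Zhang et al., 2026) and realizable value functions (Viano et al., 2026). Our experts are deterministic, realizable and optimal.

Several ingredients of our proofs have earlier sources. Step-by-step induction, which underlies the argument of Lavington et al. (2022), also drives forward training. Binary search on thresholds is the classical online adversary (Littlestone, 1988), and making a hard instance rare is standard in PAC lower bounds (Ehrenfeucht et al., 1989). Lemma C.1 adapts the first-moment bound for monotone subsequences (see Hammersley, 1972). Random strings that share a hidden prefix appear in Bun et al. (2015). Locating a change in behavior between neighboring groups is a device from fingerprinting codes (Boneh and Shaw, 1998). Our main technical contribution is the multiscale counter and the bound on its growth across episodes.

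## 6 Discussion

We determined the minimax rates of OIL with linear experts, and showed that the classical improvement from $H^2$ to $H$ requires online learnability. Our instances have large state spaces and unknown dynamics that depend on the expert's parameters. For $\mu=1$, the quadratic bound uses an exponentially small margin, which the upper bounds show to be necessary. Three questions remain: (i) whether the factor $\log^6H$ in Theorem 4.1 can be removed, (ii) whether resets or interleaved episodes improve the rate, and (iii) what the exact rate is for each class of large but finite Littlestone dimension.

---

# Supplementary material

## Organization of the Appendix

- A: Definitions and Standard Results
- B: Proofs for Section 2
- C: Proof of Theorem 3.1
- D: Proofs for Section 4

## A Definitions and Standard Results

We write $[k]=\{1,\dots,k\}$. The Littlestone dimension of $\mathcal F$ is the largest depth of a complete binary tree of points in which every root-to-leaf labeling is realized by a member of $\mathcal F$. We use the following results.

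**(F1)** For a class of VC dimension $d$, there is a randomized rule that, given $k$ i.i.d. examples labeled by a member of the class, errs on a fresh example with probability at most $d/(k+1)$ (Haussler et al., 1994).

**(F2)** A class of Littlestone dimension $\ell$ has an online predictor that makes at most $\ell$ mistakes on any realizable sequence. For a finite class, $\ell\le\log_2|\mathcal F|$ (Littlestone, 1988).

**(F3)** If the Littlestone dimension is infinite, then for every $q$ there are points $\xi_0,\dots,\xi_q$ and functions $f_0,\dots,f_{q-1}\in\mathcal F$ such that $f_\theta(\xi_x)=+1$ exactly when $x>\theta$. This is due to Shelah and Hodges; see Alon et al. (2019).

**(F4)** For any policy $\pi$, $V(\pi^e)-V(\pi)=\sum_h\mathbb E_\pi[V_h^e(s_h)-Q_h^e(s_h,a_h)]$ (Kakade and Langford, 2002). This is at most $\mu$ times the expected number of steps at which $\pi$ disagrees with the expert.

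## B Proofs for Section 2

### B.1 Proof of Proposition 2.1

(1) Follow the expert in all $N$ episodes, and apply (F1) at each step. Couple the learned and expert trajectories until they first disagree. A disagreement has probability at most $Hd/(N+1)$ and costs at most $H$.

(2) For $h=1,\dots,H$, play $\lfloor N/H\rfloor$ episodes using the rules already fixed for earlier steps, and apply (F1) to the states at step $h$. These states have the same law as under the final policy. Each step thus has expected error at most $d/(\lfloor N/H\rfloor+1)\le dH/N$. Now apply (F4).

(3) Run one online predictor per step, act on its predictions, and output the policy of a uniformly random episode. There are at most $\ell H$ mistakes in total, so (F4) gives the bound.

For linear experts, take a $2^{-b-1}$-net of the unit ball of size at most $(1+2^{b+2})^d\le2^{2db}$. Some element of the net agrees with $w_h$ on all reachable states, so (F2) gives $\ell\le2db$. ∎

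### B.2 Proof of Lemma 2.3

**The MDP.** Let $k=\lfloor H/(2Tm)\rfloor$, so that $H/4\le kTm\le H/2$. Create $r$ *tracks*, each consisting of $k$ consecutive copies of the drill. All copies have independent thresholds and run independently.

Put $p=\min\{1,r(n+1)/(2N)\}$. An episode enters each track with probability $p/r$. With the remaining probability it is idle and pays nothing. The state records the track, everything shown so far in the episode, and the actions taken. Given the thresholds, this defines a finite MDP.

On a track, for $h\le kTm$, step $kTm+h$ pays 1 if the block containing step $h$ was won. All other rewards are 0. The expert wins every block. One wrong action followed by expert play loses at most one additional block, which is worth $m\le\mu$. The instance is therefore $\mu$-recoverable, and a policy's suboptimality equals $m$ times its expected number of lost blocks.

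**Realizability.** In case (i), give a state that shows $x$ on track $\kappa\in[d-1]$ the feature $(e_\kappa+(x/q)e_d)/\sqrt2$. Give all other states the feature $e_d$. If $\theta_{h,\kappa}$ is the threshold at step $h$ of track $\kappa$, set
$$w_h=(-\theta_{h,1}/q,\dots,-\theta_{h,d-1}/q,\,1)/\sqrt d,$$
and set $w_h=e_d$ for $h>kTm$. At a shown point, the inner product is $(x-\theta_{h,\kappa})/(q\sqrt{2d})$. It has the required sign, and its magnitude is at least $2^{-b}$ because $q$ and $\sqrt{2d}$ are at most $2^{b/2}$. Elsewhere the inner product is at least $1/\sqrt d$.

In case (ii), use (F3), with feature $\xi_x$ for a shown point and $\xi_q$ for all other states.

**The bound.** Suppose that the test episode enters a track, which has probability $p$. The number of training episodes on that track has mean $pN/r\le(n+1)/2$. By Markov's inequality, it is at most $n$ with probability at least $1/2$.

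Condition on such a sequence of track choices, and fix one copy on the test track. The learner, together with a simulation of all other copies, is a learner for this drill. It loses at least $T/2000$ blocks of the copy in expectation. Summing over copies, the suboptimality averaged over the prior is at least
$$\frac p2\cdot\frac{kTm}{2000}\ge\frac{pH}{16000}.$$
Some choice of thresholds attains at least this average. ∎

## C Proof of Theorem 3.1

### C.1 The drill

Fix integers $T\ge1$ and $1\le u\le m$. Let $M=uT$ and $q=2^{M+1}$. Each step has independent uniform bits $\beta_1,\dots,\beta_M$. Its threshold and its point of level $k\in[M]$ are
$$\theta=1+\sum_{l\le M}\beta_l2^{M+1-l},\qquad x_k=2^{M+1-k}+\sum_{l<k}\beta_l2^{M+1-l}.$$
The label of $x_k$ is $+1$ exactly when $\beta_k=0$.

Suppose that an episode has won $z$ blocks when block $t$ starts. We say that it *visits the cell* $(t,z)$. The drill draws $U$ uniformly from $[u]$. The steps of the block then show their points of level $uz+U$ until the first wrong answer, after which the block is idle.

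Call a point *fresh* if its level exceeds all levels previously shown at its step. The label of a fresh point is uniform given the past and the point itself. Whether it is answered correctly is therefore a fair coin.

We can thus generate the interaction as follows. For each cell and each $v\ge1$, draw in advance an independent offset $U_v$ and a sequence of fair coins. The $v$-th visit to the cell uses $U_v$. Its successive fresh points are answered correctly when the successive coins show heads, and the relevant bit is set to match this outcome. Each draw is used at most once and is selected by the past, so the law of the interaction is unchanged. Let $g_v$ be the index of the first tail.

Put $n_0=\max\{1,\lfloor mu/1600\rfloor\}\ge mu/3200$. A *chain* in a cell is a sequence $v_1<\dots<v_l$ with $U_{v_1}\ge\dots\ge U_{v_l}$. Its *weight* is $g_{v_1}+\dots+g_{v_l}$. A cell is *slow* if every chain contained in $[n_0]$ has weight at most $m$. Slowness is independent across cells.

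**Lemma C.1.** *Each cell is slow with probability at least $1/2$.*

*Proof.* If $n_0=1$, the probability is $1-2^{-m}$. Otherwise $n_0\le mu/1600$ and $m\ge40$.

A cell that is not slow has a chain in $[n_0]$ of weight at least $m+1$ and length $l\le m+1$. A fixed set of $l$ indices forms a chain with probability
$$\binom{u+l-1}{l}u^{-l}\le\frac{(2m/u)^l}{l!}.$$
Since $\mathbb E(4/3)^{g_v}=2$, its weight is at least $m+1$ with probability at most $2^l(3/4)^{m+1}$, independently of the offsets. Using $\sum_ly^l/(l!)^2\le e^{2\sqrt y}$, a union bound gives
$$\Pr(\text{not slow})\le(3/4)^{m+1}\sum_l\frac{(4n_0m/u)^l}{(l!)^2}\le(3/4)^{m+1}e^{m/10}\le\frac12.\qquad∎$$

### C.2 The speed of the frontier

Let $\sigma(t,z)$ be the first episode that wins at least $z$ of its first $t$ blocks, or $\infty$ if there is none. In particular, $\sigma(t,0)=1$.

**Lemma C.2.** *For $0\le z<t$,*
$$\sigma(t,z+1)\ge\min\big\{\sigma(t-1,z+1),\ \ \sigma(t-1,z)+n_0\mathbf 1[(t,z)\text{ is slow}]\big\}.$$

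*Proof.* Suppose that $i=\sigma(t,z+1)<\sigma(t-1,z+1)$. Then no episode up to $i$ enters block $t$ with more than $z$ wins. Episode $i$ visits $(t,z)$ and wins the block, so $i\ge\sigma(t-1,z)$.

Consider the visits to this cell up to episode $i$. Let $D_v$ be the position of the first mistake in visit $v$, with $D_v=m+1$ for a win. Define
$$D_v^*=\max\{D_{v'}:v'<v,\ U_{v'}\ge U_v\},$$
where the empty maximum is 0. Episodes that enter the block with fewer wins show lower levels. Hence every point of visit $v$ at a position beyond $D_v^*$ is fresh, which gives $D_v\le D_v^*+g_v$.

By induction, $D_v$ is at most the weight of some chain ending at $v$. If the cell is slow, its first $n_0$ visits therefore cannot include the win in episode $i$. Thus $i\ge\sigma(t-1,z)+n_0$. ∎

**Lemma C.3.** *The drill is $n$-hard for the act-first protocol, with $n=\lfloor n_0T/5\rfloor$.*

*Proof.* Induction using Lemma C.2 gives
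$$\sigma(T,z)\ge1+n_0\min_{1\le t_1<\dots<t_z\le T}\#\{l:(t_l,l-1)\text{ is slow}\}.$$
Take $z=T-\lfloor T/100\rfloor$. The minimum is over $\binom Tz\le(100e)^{T/100}\le e^{0.057T}$ sequences. By Lemma C.1 and Hoeffding's inequality, a given sequence has at most $z/4$ slow cells with probability at most $e^{-z/8}\le e^{-0.123T}$.

With probability at least $1-e^{-0.066T}\ge0.06$, we therefore have $\sigma(T,z)>1+n_0z/4\ge n+1$. On this event, each of the first $n+1$ episodes loses more than $T/100$ blocks. The test episode is one of them, so its expected loss is at least $0.0006T\ge T/2000$. ∎

### C.3 Choice of parameters

Set
$$m=\min\{\lfloor\mu\rfloor,\lfloor H/2\rfloor\}\ge\mu/3,\qquad M_0=\min\{\lfloor b/2\rfloor-1,\lfloor H/2\rfloor\}.$$
Since $b\ge4$, we have $M_0\ge1$ and $M_0\ge\min\{H,b\}/6$. Take $u=\min\{m,M_0\}$ and $T=\lfloor M_0/u\rfloor$. Then $M_0/2\le M\le M_0$, $Tm\le H/2$ and $q\le2^{b/2}$. Lemma C.3 gives
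$$n+1\ge mM/16000\ge c\mu\min\{H,b\}.$$
Lemma 2.3(i) now yields the lower bound. The upper bound follows from parts 2 and 3 of Proposition 2.1 and the trivial bound $H$. ∎

## D Proofs for Section 4

### D.1 The drill

Fix integers $J,m\ge1$, and define
$$L=2^J,\qquad\tau=\frac1{24J},\qquad W=\lceil384\tau^{-2}\ln H\rceil,\qquad T=\frac{WL}{\tau},\qquad\nu=\frac{6J}{\tau m},\qquad B=8H^2.$$
Assume that $Tm\le H/2$. Each threshold consists of $2L$ independent uniform digits in base $B$, most significant first. Thus $q=B^{2L}$.

**Points.** Every episode has a nondecreasing counter in $\{0,\dots,L\}$, initially 0. Let $Z_t$ be its value at the start of block $t$. In this block, the drill independently draws

- a uniform position in $[m]$, which is the only step that is not idle;
- a uniform sign $y_t\in\{-1,+1\}$;
- a scale $j_t\in\{0,\dots,J\}$, with probabilities $p_j=2^{-j-1}$ for $j<J$ and $p_J=2^{-J}$.

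The chosen step shows a point of level $k=Z_t+2^{j_t}$. Its first $k-1$ digits are those of the threshold. Its $k$-th digit is the threshold's $k$-th digit plus $y_t$, modulo $B$. Its remaining digits are independent and uniform.

**Counter.** Let $\chi_t$ indicate that the learner's action equals $y_t$. For $0\le j<J$, define
$$X_{t,j}=\chi_t\left(\frac{\mathbf 1[j_t=j]}{p_j}-\frac{\mathbf 1[j_t=j+1]}{p_{j+1}}\right).$$
For each such $j$, partition $[T]$ into consecutive *windows of scale $j$*, each of length $W_j=2^jW$. A window $I$ with first block $t_0$ *fires* if $\sum_{t\in I}X_{t,j}\ge\tau W_j$. After the last block of a firing window, the counter is raised to $\min\{L,Z_{t_0}+2^j\}$, unless it is already higher.

The level and sign can be read from the point and the threshold, so this is a drill in the sense of Definition 2.2.

**The ideal interaction.** We analyze the variant in which the announced label is $y_t$, and block $t$ is won when $\chi_t=1$. If no threshold has a digit equal to $0$ or $B-1$, then $y_t$ is the true label and the two interactions coincide. There are $2LTm\le H^2/2$ threshold digits, so this fails with probability at most $H^2/B=1/8$.

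Fix a learner with $n\ge0$ training episodes, where
$$\nu(n+1)<L.\tag{1}$$
The test episode has index $n+1$. Draw each threshold digit only when it is first needed to form a point. Let $\mathcal G_{i,t}$ contain the learner's random seed, all draws made before block $t$ of episode $i$, and the position chosen in that block. Let $K_{i,t}$ be the highest level previously shown at the chosen step, or 0 if there is none. Suppressing $i$ where it is clear, write
$$\alpha_{t,j}=\Pr(\chi_t=1\mid\mathcal G_{i,t},\,j_t=j).$$
Since $j_t$ is independent of $\mathcal G_{i,t}$,
$$\mathbb E[X_{t,j}\mid\mathcal G_{i,t}]=\alpha_{t,j}-\alpha_{t,j+1}.\tag{2}$$

**Lemma D.1 (Unseen levels look alike).** *The value $\alpha_{t,j}$ is the same for all $j$ with $Z_t+2^j>K_{i,t}$. In the test episode, this value is $1/2$.*

*Proof.* The threshold digits after position $K_{i,t}$ have not yet been drawn. Adding $y_t$ modulo $B$ to a uniform digit leaves it uniform. For every such $j$ and either sign, the point is therefore uniform among the strings that begin with the threshold's first $K_{i,t}$ digits.

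Thus the pair of point and sign has the same conditional law for all these $j$, and its two components are independent. Given $\mathcal G_{i,t}$, a training action is a function of this pair. A test action is a function of the point alone. ∎

### D.2 The speed of the frontier

Call episode $i$ *tame* if its counter never exceeds $\nu i$, including after the final update. Let $\mathcal T$ be the event that episodes $1,\dots,n+1$ are all tame.

Let $\eta_{i,t}$ indicate that, in block $t$, some episode $i'<i$ chose the same position as episode $i$ and a scale $j$ with $2^j>\nu(i-i')$. This variable is $\mathcal G_{i,t}$-measurable. It depends only on the positions and scales drawn in block $t$, so for fixed $i$ these indicators are independent across $t$. Since $\mathbb E2^{j_t}=J/2+1\le3J/2$,
$$\mathbb E\eta_{i,t}\le\frac1m\sum_{l\ge1}\Pr(2^{j_t}>\nu l)\le\frac{\mathbb E2^{j_t}}{m\nu}\le\frac\tau4.\tag{3}$$

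If all earlier episodes are tame and $\eta_{i,t}=0$, then any level shown at the chosen step in an episode $i'<i$ is at most $\nu i'+\nu(i-i')$. Hence
$$\text{all earlier episodes are tame and }\eta_{i,t}=0\quad\Longrightarrow\quad K_{i,t}\le\nu i.\tag{4}$$

**Lemma D.2.** $\Pr(\mathcal T^c)\le\tau$.

*Proof.* Fix an episode $i$ and a window $I$ of scale $j$ with first block $t_0$. Let $A$ be the event that all earlier episodes are tame and $Z_{t_0}+2^j>\nu i$. This event is determined before the window starts. In the first episode that is not tame, some window fires while its event $A$ holds. It therefore suffices to bound $\Pr(A\text{ and }I\text{ fires})$.

On $A$, every $t\in I$ has $Z_t+2^j>\nu i$, since the counter is nondecreasing. If also $\eta_{i,t}=0$, then (4), Lemma D.1 and (2) show that $X_{t,j}$ has conditional mean zero. Its conditional mean is always at most 1. On $A$, we thus have
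$$\mathbb E[X_{t,j}\mid\mathcal G_{i,t}]\le\eta_{i,t},\qquad X_{t,j}\le2^{j+1},\qquad\mathbb E[X_{t,j}^2\mid\mathcal G_{i,t}]\le\frac1{p_j}+\frac1{p_{j+1}}\le6\cdot2^j.$$

Take $\lambda=\tau/(24\cdot2^j)$. Since $e^x\le1+x+x^2$ for $x\le1$, on $A$,
$$\mathbb E\big[e^{\lambda(X_{t,j}-\eta_{i,t})}\mid\mathcal G_{i,t}\big]\le e^{6\cdot2^j\lambda^2}.$$
Iterating over the window and applying Markov's inequality gives
$$\Pr\Big(A,\ \sum_{t\in I}(X_{t,j}-\eta_{i,t})\ge\frac{\tau W_j}2\Big)\le\exp\Big(-\frac{\lambda\tau W_j}2+6\cdot2^j\lambda^2W_j\Big)=e^{-\tau^2W/96}\le H^{-4}.$$
By (3) and Hoeffding's inequality,
$$\Pr\Big(\sum_{t\in I}\eta_{i,t}\ge\frac{\tau W_j}2\Big)\le e^{-\tau^2W_j/8}\le H^{-4}.$$
If $I$ fires, at least one of these two sums reaches $\tau W_j/2$. Hence $\Pr(A\text{ and }I\text{ fires})\le2H^{-4}$.

Each episode has at most $2T/W\le H$ windows. By (1), the number of episodes is less than $L/\nu\le Lm\le H$. A union bound gives $\Pr(\mathcal T^c)\le2H^{-2}\le1/H\le\tau$, where the last step uses $1/\tau\le T\le H$. ∎

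### D.3 The test episode

**Lemma D.3.** *The drill is $n$-hard for the ask-first protocol whenever (1) holds.*

*Proof.* Consider the test episode of the ideal interaction, and put $A_j=\mathbb E\sum_t\alpha_{t,j}$.

We first bound $A_J$. If the training episodes are tame and $\eta_{n+1,t}=0$, then (4) and (1) give $K_{n+1,t}<L\le Z_t+2^J$. In this case $\alpha_{t,J}=1/2$ by Lemma D.1. Using (3) and Lemma D.2,
$$A_J\le T/2+2\tau T.\tag{5}$$

Next fix $j<J$. For a window $I$ of scale $j$, let $Y_I$ count its blocks with $j_t=j$. Since $\sum_{t\in I}X_{t,j}\le Y_I/p_j$,
$$\sum_{t\in I}X_{t,j}\le\tau W_j+W_j\mathbf 1[I\text{ fires}]+|Y_I/p_j-W_j|.$$
The variable $Y_I$ is binomial with parameters $W_j$ and $p_j$. The last term therefore has expectation at most $\sqrt{W_j/p_j}=W_j\sqrt{2/W}\le\tau W_j$.

On $\mathcal T$, the counter stays below $L$, so it increases by at least $2^j$ across each firing window of scale $j$. These windows are disjoint. At most $L/2^j$ of them fire, and their total length is at most $WL=\tau T$. Off $\mathcal T$, their total length is at most $T$. Summing over windows and using (2) and Lemma D.2,
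$$A_j-A_{j+1}\le2\tau T+\tau T+T\Pr(\mathcal T^c)\le4\tau T.\tag{6}$$

By (5) and (6), every $A_j$ is at most $T/2+(4J+2)\tau T\le3T/4$. The expected number of wins is $\sum_jp_jA_j\le3T/4$. The ideal interaction thus loses at least $T/4$ blocks in expectation, and the actual drill loses at least $T/4-T/8=T/8$. Condition (1) also holds for any smaller number of training episodes. ∎

### D.4 Proof of Theorem 4.1

The upper bound follows from parts 1 and 3 of Proposition 2.1 and the trivial bound $H$.

For the lower bound, let $\Lambda=\log_2H$ and $n^*=\min\{H,\mu b\}/\Lambda^6$. By Lemma 2.3(i), it suffices to find an $n$-hard drill with $n+1\ge cn^*$, $m\le\mu$, $Tm\le H/2$ and $q\le2^{b/2}$.

**A small drill.** Take $T=1$, $q=3$ and $m=\min\{\lfloor\mu\rfloor,\lfloor H/2\rfloor\}$. The thresholds are independent and uniform on $\{0,2\}$, and one uniformly chosen step shows the point 1. After at most $n=\lfloor m/2\rfloor$ episodes, the test step is unseen with probability at least $1/2$. The block is thus lost with probability at least $1/4$. This drill has $n+1\ge\mu/6$, which suffices whenever $n^*=O(\mu)$.

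**The remaining range.** There is a universal constant $C\ge1$ such that the drill of D.1 has $T\le CL\Lambda^4$ whenever $J\le\Lambda$. It also has $\log_2q\le10L\Lambda$, since $B\le H^5$. Define
$$L_1=\frac{H}{2C\Lambda^4},\qquad L_2=\frac b{20\Lambda}.$$
If $\min\{L_1,L_2\}<2$, then $n^*=O(\mu)$ and the small drill applies.

Otherwise, let $L=2^J$ be the largest power of two not exceeding $\min\{L_1,L_2\}$, and take $m=\lfloor\min\{\mu,L_1/L\}\rfloor\ge1$. Then $1\le J\le\Lambda$, $m\le\mu$, $Tm\le H/2$ and $q\le2^{b/2}$. Moreover,
$$\frac L\nu=\frac{Lm}{144J^2}\ge\frac{\min\{L_1,\mu L_2\}}{576\Lambda^2}\ge cn^*.$$
If $L/\nu\le1$, then $n^*=O(1)$ and the small drill applies again. If $L/\nu>1$, take $n+1=\lceil L/\nu\rceil-1\ge L/(2\nu)$. This satisfies (1), so Lemma D.3 completes the proof. ∎

### D.5 Proof of Corollary 4.2

The upper bounds follow from Proposition 2.1 and (F2). With $b=\infty$, Appendix C.3 gives an act-first drill with $n+1\ge c\mu H$, and Appendix D.4 gives an ask-first drill with $n+1\ge cH/\log_2^6H$. Applying Lemma 2.3(ii) to each gives the lower bounds. ∎
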